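# Equilibria in implicit networks: one on average, none beyond the He scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a randomly initialized deep equilibrium model has an equilibrium. Existing analyses treat small weights or ask whether an equilibrium is stable. They leave open whether larger weights give unstable equilibria, which a root finder could still use. We prove that for ReLU and leaky ReLU they give none. Above the He scale, with high probability, the relative residual of the equilibrium equation is bounded below by a constant for all states and all inputs. This holds for cells of any fixed depth and for input dimension up to a constant fraction of the width. The proof shows that every approximate equilibrium, stable or not, obeys the mean-field variance equation. As a consequence, we classify all continuous activations with asymptotic slopes by whether every input has an equilibrium. Counting cannot detect the transition, since a ReLU layer has exactly one equilibrium in expectation at every weight scale.

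## 1 Introduction

A deep equilibrium model (DEQ) defines its features as a solution of $z=\psi(Wz+Ux)$, where $x$ is the input and $\psi$ is the activation [Bai et al., 2019]. The forward pass calls a root finder, and the backward pass differentiates through the root. Neither step requires the root to attract the fixed-point iteration. The basic requirement on an initialization is therefore that a root exists.

Convergence theory secures this by making the layer a contraction [Gao et al., 2022, Ling et al., 2023]. For larger weights, Agarwala and Schoenholz [2022] derive a self-consistent equation for the variance of the state under a free independence hypothesis. They expect it to hold near any fixed point, and use it to predict when stability is lost. Two questions remain. *Does every equilibrium satisfy the variance equation? Do equilibria survive the loss of stability?*

The evidence on the second question points to a positive answer. A tanh layer always has an equilibrium by Brouwer's theorem, and a linear layer has one almost surely. For a ReLU layer, the expected number of equilibria is one at every weight scale. We show that for ReLU the answer is nevertheless negative. Since solvers stop at a tolerance, we work with the following notion, written in terms of the pre-activation $u=Wz+Ux$.

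**Definition 1** (*approximate equilibrium*). The residual of $v=(u,x)$ is
$$R_\psi(v)=u-W\psi(u)-Ux .$$
We call $v$ a *$\delta$-equilibrium* if $\|R_\psi(v)\|\le\delta\|v\|$. When $R_\psi(v)=0$, we call $u$ an *equilibrium* for $x$.

**Table 1:** Equilibria of a layer of width $m$ with weight variance $\sigma^2/m$, with high probability. Below the critical variance, every input has an equilibrium.

| Activation | Critical $\sigma^2$ | Above the critical value |
|---|---|---|
| tanh, sigmoid, identity | $\infty$ | not applicable |
| ReLU | $2$ | none for any $x\neq0$ |
| Leaky ReLU, slope $a\ne1$ | $2/(1+a^2)$ | none for any $x\neq0$ |
| GELU, SiLU, softplus, ELU | $2$ | none once the input per neuron exceeds a constant |

Our contributions are as follows, see also Table 1.

- For every nonlinear positively homogeneous activation, **all** approximate equilibria satisfy the variance equation. We assume nothing about stability or about how the equilibrium is found.
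- Above the He scale there is **no** approximate equilibrium. The statement is uniform over inputs, covers deep cells, and survives weight changes of small constant operator norm.
- For a single ReLU layer and a fixed input, equilibria already disappear when the gain exceeds the He scale by much more than $m^{-1/2}$.

The main technical step explains why the expected count misleads. An equilibrium that violates the variance equation distorts the row or column sums of the weight matrix. Such equilibria are therefore carried by an exponentially rare set of weights.

**Notations:** We write $[L]=\{1,\dots,L\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $\bar{\mathbf 1}\in\mathbb R^m$ has all entries equal to $m^{-1/2}$. Positive constants $c,C$ may change between lines and never depend on the width or the input dimension.

## 2 Related work

**Well-posedness of implicit networks:** El Ghaoui et al. [2021] and Winston and Kolter [2020] give deterministic sufficient conditions for a unique equilibrium. Gao et al. [2022] and Ling et al. [2023] analyze Gaussian ReLU models with $\|W\|<1$. Berlyand et al. [2026] give variance bounds under which a random autoencoder has a unique stable fixed point. The closest work is that of Agarwala and Schoenholz [2022], whose layer injects the input slightly differently from ours. Their stability criterion, evaluated for ReLU with half of the units active, gives the He scale. None of these results excludes unstable equilibria.

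**Counting equilibria of random systems:** Kac–Rice computations give exponentially many equilibria on average in strongly coupled random systems [Wainrib and Touboul, 2013, Fyodorov and Khoruzhenko, 2016]. Replica computations predict that the typical number can be far below the average [Ros et al., 2023, Lacroix-A-Chez-Toine et al., 2026]. We prove a gap of this kind in which the average is one and the typical number is zero.

**Techniques:** Sign symmetry lets one replace the gates of a feedforward ReLU network by fair coins [Hanin and Nica, 2020, Bartlett et al., 2021, Zhu et al., 2022]. Its use for orthant probabilities goes back at least to Wendel [1962], and it underlies average-case analyses of linear complementarity [Todd, 1986]. We combine it with a first moment restricted to a typical event, as in bounds on perceptron capacity [Kim and Roche, 1998]. We also use concentration of regularized log-determinants [Guionnet and Zeitouni, 2000].

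## 3 Problem setting

**Assumption 1.** The activation $\psi:\mathbb R\to\mathbb R$ is continuous, and the limits $a_\pm=\lim_{t\to\pm\infty}\psi(t)/t$ exist and are finite.

**Remark:** All activations in Table 1 qualify. The *homogeneous part* of $\psi$ is the function $\phi$ with $\phi(t)=a_+t$ for $t\ge0$ and $\phi(t)=a_-t$ for $t<0$. ReLU and leaky ReLU satisfy $\psi=\phi$.

### 3.1 Network

The state $u=(u_1,\dots,u_L)\in\mathbb R^{Lm}$ consists of $L$ groups of width $m$. For $x\in\mathbb R^d$, the equilibrium equation is
$$u_l=\sum_{k=1}^LW_{lk}\psi(u_k)+U_lx,\qquad l\in[L]. \tag{1}$$
We allow $d=0$, meaning that there is no input.

**Initialization:** All entries are independent. Those of $W_{lk}$ are $\mathcal N(0,\sigma_{lk}^2/m)$ and those of $U_l$ are $\mathcal N(0,\beta_l^2/m)$, where $0\le\sigma_{lk},\beta_l\le M$. Define
$$\kappa=\frac{a_+^2+a_-^2}{2},\qquad \Gamma=(\kappa\sigma_{lk}^2)_{l,k\in[L]} .$$
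The *gain* $\gamma$ is the square root of the spectral radius of $\Gamma$.

The standard layer is $L=1$. A cell of depth $L$ has nonzero blocks only along a cycle, with scales $\sigma_1,\dots,\sigma_L$, and then $\gamma^2=\kappa(\sigma_1^2\cdots\sigma_L^2)^{1/L}$. He initialization [He et al., 2015] takes $\sigma_l^2=1/\kappa$, so $\gamma=1$ at every depth. Centered Gaussian biases of the same scale as $U$ correspond to one more input coordinate.

### 3.2 Discussion on the residual

Solvers usually monitor $z-\psi(Wz+Ux)$. With $u=Wz+Ux$ we have
$$R_\phi(u,x)=W(z-\phi(u)),\qquad \|z\|\le\|z-\phi(u)\|+C\|u\|.$$
Since $\|W\|\le C$ with high probability, a bound $\|R_\phi(v)\|\ge c\|v\|$ implies $\|z-\phi(Wz+Ux)\|\ge c'\|(z,x)\|$. Our lower bounds therefore apply in either variable.

## 4 Main results

Section 4.1 establishes the variance equation, Section 4.2 derives the existence threshold from it, and Section 4.3 treats gains close to the threshold.

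### 4.1 The variance equation holds at every approximate equilibrium

If the state were independent of the weights and had symmetric coordinates, the expected squared norm of the right side of (1), with $\psi=\phi$, would be
$$T_l(v)=\sum_{k}\Gamma_{lk}\|u_k\|^2+\beta_l^2\|x\|^2 .$$
An equilibrium depends on the weights, and so may the input. The prediction holds regardless. The proof is in Appendix B.

**Theorem 1.** *Let $\psi=\phi$ with $a_+\ne a_-$. For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon,L,M,a_\pm$, with the following property. If $m\ge1/\delta$ and $d\le\delta m$, then with probability at least $1-e^{-\delta m}$ every $\delta$-equilibrium $v=(u,x)$ satisfies*
$$\big|\,\|u_l\|^2-T_l(v)\big|\le\varepsilon\|v\|^2\qquad\text{for all } l\in[L]. \tag{2}$$

**Remark:** The hypothesis $a_+\ne a_-$ is necessary. For the identity activation with $L=1$, $\sigma>1$ and $\beta>0$, every input has an exact equilibrium, and the left side of (2) is at least $\min\{\sigma^2-1,\beta^2\}\|v\|^2$.

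### 4.2 The existence threshold

For $\gamma>1$ the variance equation has no nonzero nonnegative solution. This leads to a classification, proved in Appendix C.

**Theorem 2.** *Let Assumption 1 hold, let $(\sigma_{lk}^2)$ be irreducible, and let some $\beta_l>0$. There are $c,C>0$, depending only on $\psi$ and the scales $\sigma_{lk},\beta_l$, such that the following holds for $m\ge C$.*

1. *If $a_+=a_-$, then almost surely $u=W\psi(u)+b$ has a solution for every $b\in\mathbb R^{Lm}$.*
2. *If $a_+\ne a_-$ and $\gamma<1$, the same holds with probability at least $1-e^{-cm}$.*
3. *If $a_+\ne a_-$, $\gamma>1$ and $d\le cm$, then with probability at least $1-e^{-cm}$,*
$$\|u-W\psi(u)-Ux\|\ge c\,\|(u,x)\|-C\sqrt m\qquad\text{for all }u,x. \tag{3}$$
*When $\psi=\phi$, the term $C\sqrt m$ can be omitted.*

**Remark:** Part 3 is the main statement, and parts 1 and 2 show that its conditions on the slopes and the gain are needed. The coordinates of $U_lx$ have standard deviation $\beta_l\|x\|/\sqrt m$, which gives the last row of Table 1. For $\psi=\phi$, part 3 has three consequences.

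**1) Solvers:** No algorithm can push the relative residual below $c$, whatever its running time or starting point.

**2) Training:** If $\|W'-W\|+\|U'-U\|$ is below a small constant, then (3) holds for $(W',U')$ with $c/2$. Weight updates of vanishing operator norm, as in neural tangent kernel analyses, cannot create an equilibrium.

**3) High-dimensional inputs:** For arbitrary $d$, apply the theorem to the line spanned by a fixed $x\neq0$. By Fubini's theorem, under any fixed distribution on $\mathbb R^d\setminus\{0\}$ the expected fraction of inputs with an equilibrium is at most $e^{-cm}$. The uniform statement does need $d=O(m)$. If $d\ge Lm$ and all $\beta_l>0$, then $U$ is onto and every state is an equilibrium for some input.

**Comparison with previous work:** Table 2 summarizes the standard Gaussian layer. To our knowledge, part 3 is the first result that excludes all equilibria above the He scale.

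**Table 2:** Results for one Gaussian ReLU layer, where $\gamma^2=\sigma^2/2$.

| | Range | Equilibria covered | Basis |
|---|---|---|---|
| Ling et al. [2023] | $\gamma^2<1/8$ | the unique one | contraction |
| Agarwala and Schoenholz [2022] | transition at $\gamma=1$ | stable ones | freeness hypothesis |
| Theorems 1 and 2 | all $\gamma\ne1$ | stable, unstable and approximate | unconditional |

### 4.3 One equilibrium on average, none with high probability

For one ReLU layer and a fixed input, the dependence on the gain can be made explicit. The proof is in Appendix D.

**Theorem 3.** *Let $L=1$, $\psi=\mathrm{ReLU}$ and $\beta_1>0$. Fix $x\ne0$ in any dimension, and let $Z$ be the number of equilibria for $x$. Then $\mathbb EZ=1$ for all $m$ and $\gamma$. If $\gamma>1$, then with absolute constants $c,C$,*
$$\mathbb P(Z\ge1)\le C\exp\big(-c\,m\,(1-1/\gamma)^2\big).$$

**Remark:** The identity $\mathbb EZ=1$ is the classical sign-invariance argument, and the tail bound is the new part. Together they show that, for fixed $\gamma>1$, the rare layers with an equilibrium have exponentially many on average.

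## 5 Conclusions

For ReLU-like equilibrium models, the He scale bounds the region in which the model is defined on all inputs, at every fixed depth of the cell. Beyond it the obstruction lies in the equation, so a better solver cannot help. Whether this boundary is present depends only on whether the two asymptotic slopes of the activation differ.

## Appendix introduction

Appendix A lists the standard facts we use. Appendices B, C and D prove Theorems 1, 2 and 3, and Appendix E discusses limitations. Appendix D shows the main idea in its simplest form and can be read right after Lemma 1.

## A Notation and standard facts

In Appendix B, the constants $c,C$ and those in $O(\cdot)$ depend only on $L,M,a_\pm$. We write $\log_-t=\max\{-\log t,0\}$. For (F1)–(F3), see Wainwright [2019, Chapters 2 and 6].

**(F1)** If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\pm(F-\mathbb EF)}\le e^{\Lambda^2/2}$ and $\mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/(2\Lambda^2)}$.

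**(F2)** Let $G\in\mathbb R^{m\times k}$ have i.i.d. $\mathcal N(0,1/m)$ entries. With probability at least $1-2e^{-mt^2/2}$, all unit vectors $y$ satisfy $|\|Gy\|-1|\le\sqrt{k/m}+t$.

**(F3)** Let $g\sim\mathcal N(0,I_k)$ and $\zeta\in(0,1)$. With probability at least $1-Ce^{-c\zeta^2k}$, the quantity $\|g\|^2/k$ is within $\zeta$ of $1$, and both $\|g\|_1/k$ and $\|g\|_1/(\sqrt k\|g\|)$ are within $\zeta$ of $\sqrt{2/\pi}$.

**(F4)** (Schaefer's theorem.) A continuous map $F:\mathbb R^n\to\mathbb R^n$ has a fixed point if the set $\{u:u=tF(u)\text{ for some }t\in[0,1]\}$ is bounded.

## B Proof of the variance equation

### B.1 Relevant lemmas

**Lemma 1** (few small singular values). *Let $V\in\mathbb R^{n\times n}$ have independent centered Gaussian entries with variances in $[0,C_0/n]$. Then $I-V$ is almost surely invertible. For $\eta\in(0,1)$, the expected number of its squared singular values below $\eta$ is at most $(5+C_0)n/\log(1/\eta)$.*

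*Proof.* Let $\Delta_i$ be the $i$-th leading principal minor of $I-V$, with $\Delta_0=1$. Expand $\Delta_i$ along row $i$. It equals $\Delta_{i-1}$ plus a linear form in row $i$ of $V$, whose coefficients depend only on earlier rows. By induction, all $\Delta_i$ are almost surely nonzero, and given the earlier rows, $\Delta_i/\Delta_{i-1}\sim\mathcal N(1,w^2)$ for some $w\ge0$.

On $[-\frac12,\frac12]$ this law has density at most $\sup_{w>0}(2\pi w^2)^{-1/2}e^{-1/(8w^2)}\le\frac12$. Hence
$$\mathbb E\log_-|\Delta_i/\Delta_{i-1}|\le\log2+\tfrac12\int_{-1/2}^{1/2}\log\tfrac1{|t|}\,dt\le2 .$$
Let $\mu_i$ be the squared singular values. Since $\log_-\mu\le\mu-\log\mu$,
$$\mathbb E\sum_i\log_-\mu_i\le\mathbb E\|I-V\|_F^2+2\,\mathbb E\log_-|\Delta_n|\le(1+C_0)n+4n .$$
Each $\mu_i<\eta$ contributes at least $\log(1/\eta)$ to the sum. ∎

**Lemma 2** (thickened orthants). *Let $\Theta$ be uniform on the unit sphere of $\mathbb R^k$, let $O$ be a closed orthant, and let $F$ be an event determined by $(|\Theta_i|)_i$. For $\omega\in(0,1]$,*
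$$\mathbb P\big(\operatorname{dist}(\Theta,O)\le\omega,\ F\big)\le2^{1-k}e^{4k\sqrt\omega}\,\mathbb P(F)^{1/2}.$$

*Proof.* Take $O=\mathbb R_+^k$ and $\Theta=g/\|g\|$ with $g$ standard Gaussian. The event $\|g\|^2\le2k$ is independent of $\Theta$ and has probability at least $\frac12$. On it, $\operatorname{dist}(\Theta,O)\le\omega$ forces the negative part of $g$ to satisfy $\|g_-\|^2\le2k\omega^2$. The left side is therefore at most
$$2e^{2k\omega}\,\mathbb E\big[e^{-\|g_-\|^2/\omega}1_F\big]=2^{1-k}e^{2k\omega}\,\mathbb E\Big[\prod_i\big(1+e^{-g_i^2/\omega}\big)1_F\Big],$$
where we averaged over the signs of $g$. Since $\mathbb Ee^{-g_i^2/\omega}\le\sqrt\omega$, we have $\mathbb E(1+e^{-g_i^2/\omega})^2\le1+3\sqrt\omega$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma is the core of the argument. It treats states in which each group is either zero or not small. Write $h_l(v)=\sum_kW_{lk}\phi(u_k)+U_lx$.

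**Lemma 3.** *Let $a_+\ne a_-$. For $\varepsilon,\theta\in(0,1)$ there is $\delta_1=\delta_1(\varepsilon,\theta)\in(0,\varepsilon]$, depending also on $L,M,a_\pm$, with the following property. Let $J\subseteq[L]$, $m\ge1/\delta_1$ and $d\le\delta_1m$. With probability at least $1-e^{-\delta_1m}$, every $v$ such that*
$$\|v\|\le1,\qquad u_l=0\ \ (l\notin J),\qquad\|u_l\|\ge\theta\ \ (l\in J),\qquad\sum_{l\in J}\|u_l-h_l(v)\|^2\le\delta_1^2$$
*satisfies $|\|h_l(v)\|^2-T_l(v)|\le\varepsilon$ for all $l\in[L]$.*

*Proof.* If $J=\emptyset$, then $h_l(v)=U_lx$ and (F2) gives the claim. Otherwise relabel so that $J=[K]$, and discard the zero groups of $v$. Put $n=Km$ and $N=n+d\le(L+1)m$, so that $v\in\mathbb R^N$. For every $l\in[L]$, write
$$(W_{l1},\dots,W_{lK},U_l)=G_l\Sigma_l,\qquad\Sigma_l=\operatorname{diag}(\sigma_{l1}I_m,\dots,\sigma_{lK}I_m,\beta_lI_d),$$
where the $G_l\in\mathbb R^{m\times N}$ are independent with i.i.d. $\mathcal N(0,1/m)$ entries. Let $G=(G_l)_l$.

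For a pattern $s\in\{+,-\}^n$, let $O_s=\{v:s_iu_i\ge0\ \forall i\}$ and $D_s=\operatorname{diag}(a_{s_i})$. Define the linear functions of $v$
$$z=D_su,\qquad y_l=\Sigma_l(z,x),\qquad B_sv=(u_l-G_ly_l)_{l\le K}.$$
On $O_s$ we have $z=\phi(u)$ and $G_ly_l=h_l(v)$. The *cells* of $s$ are the $2K$ sets $S_l^\pm=\{i\text{ in group }l:s_i=\pm\}$.

We choose parameters in $(0,\frac14]$ in the order
$$\zeta,\quad\alpha,\quad t,\quad r,\quad\eta,\quad\delta_1 .$$
Each is sufficiently small in terms of $\varepsilon,\theta,L,M,a_\pm$ and its predecessors. Since $\delta_1$ comes last, $m$ is large and $d/m$ is small relative to all the others.

**Step 1: a measure that detects approximate solutions.** Let $dv$ be Lebesgue measure multiplied by $(m/2\pi)^{N/2}$, so that $\int e^{-mv^\top Av/2}dv=(\det A)^{-1/2}$. Set $\lambda=2(L+1)/r^2$ and
$$w_s(v)=\exp\Big(-\frac{m\|B_sv\|^2}{2\eta^2}\Big),\qquad X_s(\xi)=\tfrac12\log\det\big(\xi I_N+\eta^{-2}B_s^\top B_s\big).$$
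Define a finite measure on pairs $(G,v)$ by
$$\nu_s(dG,dv)=e^{\mathbb EX_s(\lambda)}\,w_s(v)\,1\{\|v\|\le2\}\ \mathbb P(dG)\,dv .$$

The parallelogram law and the AM–GM inequality give $w_s(v_0+v)+w_s(v_0-v)\ge2w_s(v_0)w_s(v)$. Hence, for every $v_0$,
$$\int_{\|v-v_0\|\le r}w_s(v)\,dv\ \ge\ w_s(v_0)\int_{\|v\|\le r}w_s(v)e^{-m\lambda\|v\|^2/2}dv\ \ge\ \tfrac12\,w_s(v_0)\,e^{-X_s(\lambda)}. \tag{4}$$
The last step is Markov's inequality for the Gaussian density proportional to the integrand, whose second moment is at most $N/(m\lambda)\le r^2/2$.

**Step 2: total mass.** For $\xi\ge\alpha$, the function $y\mapsto\frac12\log(\xi+y^2/\eta^2)$ is $1/(2\eta\sqrt\alpha)$-Lipschitz. The vector of singular values is $1$-Lipschitz in the Frobenius norm. So $X_s(\alpha)$ and $X_s(\lambda)$ are $\Lambda$-Lipschitz functions of the standard Gaussian array $\sqrt m\,G$, where $\Lambda=C/(\eta\sqrt\alpha)$ does not depend on $m$. By (F1), the event
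$$\mathcal D=\{X_s(\lambda)\le\mathbb EX_s(\lambda)+\alpha m\ \text{ for all }s\}$$
fails with probability at most $2^ne^{-\alpha^2m^2/(2\Lambda^2)}\le e^{-m}$.

The first $n$ columns of $B_s$ form a matrix $I-V$ as in Lemma 1, and $B_sB_s^\top\succeq(I-V)(I-V)^\top$. So the expected number of eigenvalues of $B_s^\top B_s$ below $\eta$ is at most $d+Cn/\log(1/\eta)$. Each of these contributes at most $\log(\lambda/\alpha)$ to $X_s(\lambda)-X_s(\alpha)$, and every other eigenvalue contributes at most $\lambda\eta$. By the choice of $\eta$ and $\delta_1$,
$$\mathbb E[X_s(\lambda)-X_s(\alpha)]\le N\lambda\eta+\Big(d+\frac{Cn}{\log(1/\eta)}\Big)\log\frac\lambda\alpha\le\alpha m .$$
Using $1\{\|v\|\le2\}\le e^{2\alpha m-\alpha m\|v\|^2/2}$ and (F1), the total mass of $\nu_s$ is at most
$$e^{\mathbb EX_s(\lambda)+2\alpha m}\,\mathbb Ee^{-X_s(\alpha)}\le e^{3\alpha m+\Lambda^2/2}\le e^{4\alpha m}. \tag{5}$$

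**Step 3: mass near the orthant.** Let
$$\mathcal V_s=\{v:\ \|v\|\le2,\ \ \|u_l\|\ge\theta/2\ \ \forall l\le K,\ \ \operatorname{dist}(v,O_s)\le r\}.$$
For fixed $v$, the vectors $G_ly_l$ are independent with laws $\mathcal N(0,\|y_l\|^2I_m/m)$. With $\varrho_l=\eta^2+\|y_l\|^2$, a Gaussian integral gives
$$\mathbb Ew_s(v)=\prod_{l\le K}\Big(\frac{\eta^2}{\varrho_l}e^{-\|u_l\|^2/\varrho_l}\Big)^{m/2}\le\prod_{l\le K}\Big(\frac{\eta}{\|u_l\|}\Big)^m. \tag{6}$$
Since $\mathbb E\|B_s\|_F^2\le Cn$, Jensen's inequality gives
$$e^{\mathbb EX_s(\lambda)}\le\lambda^{d/2}(\lambda+C/\eta^2)^{n/2}\le e^m(C/\eta)^n .$$
So on $\mathcal V_s$ the $v$-marginal of $\nu_s$ has density at most $e^m(C/\theta)^n$, which does not involve $\eta$.

Call a cell $S$ *large* if $|S|\ge\alpha m$. The set $\{\|v\|\le2,\ \|u_S\|<t\}$ has $dv$-measure at most $e^{5m/2}t^{|S|}$, because its indicator is at most
$$\exp\Big(\frac{5m}2-\frac m2\|v_{S^c}\|^2-\frac m{2t^2}\|u_S\|^2\Big).$$
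Let $\mathcal V_s'\subseteq\mathcal V_s$ be the subset on which $\|u_S\|\ge t$ for every large cell. By the choice of $t$,
$$\nu_s(v\in\mathcal V_s\setminus\mathcal V'_s)\le2L\,e^{7m/2}(C/\theta)^n\,t^{\alpha m}\le2^{-n}e^{-m}. \tag{7}$$

By the equality in (6), the $v$-marginal of $\nu_s$ has a density that depends only on $\|x\|$ and the cell norms $\|u_S\|$. Given these, the directions $u_S/\|u_S\|$ are independent and uniform. On $\mathcal V'_s$, the direction of each large cell lies within $r/t\le\alpha^2$ of an orthant. Apply Lemma 2 to the large cells, and the bound $1\le2^{-|S|}e^{\alpha m}$ to the others. Together with (5), this gives
$$\nu_s(v\in\mathcal V_s')\le2^{-n}e^{C\alpha m}. \tag{8}$$
The factor $2^{-n}$ cancels the number of patterns.

**Step 4: the exceptional set.** Let $\mathcal F\subset\mathbb R^N$ consist of the $K$ unit vectors that equal $\bar{\mathbf 1}$ on one group and vanish elsewhere, together with a $\frac12$-net of the unit sphere of the $x$-block. We can take $|\mathcal F|\le L+5^d\le e^{\alpha m}$.

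Put $\hat y_l=y_l/\|y_l\|$, or a fixed unit vector if $y_l=0$, and let $g_l=G_l\hat y_l$. Let $\mathcal E_s$ be the set of pairs $(G,v)$ with $v\in\mathcal V_s$ for which at least one of the following conditions **fails**.

- **(a)** $v\in\mathcal V_s'$.
- **(b)** Every cell satisfies $\big||S|/m-\frac12\big|\le\zeta$.
- **(c)** Every cell satisfies $\big|\|u_S\|_1-\sqrt{2|S|/\pi}\,\|u_S\|\big|\le\zeta\sqrt{|S|}\,\|u_S\|$.
- **(d)** For all $l\in[L]$ and $f\in\mathcal F$,
$$\Big|\|G_l^\top\bar{\mathbf 1}\|^2-\frac Nm-\langle\bar{\mathbf 1},g_l\rangle^2\Big|\le\zeta,$$
$$\Big|\|G_lf\|^2-1-\langle f,\hat y_l\rangle^2(\|g_l\|^2-1)\Big|\le\zeta(1+\|g_l\|).$$

Failure of (a) is bounded by (7). By Hoeffding's inequality, (b) fails for at most $2L\cdot2^ne^{-2\zeta^2m}$ patterns, and (8) applies to each of them.

If (b) holds, all cells are large. Repeat the proof of (8), with $F$ in Lemma 2 the failure of (c) in one cell. By (F3), this gains a factor $Ce^{-c\zeta^2m}$.

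For (d), note that $w_s(v)$ depends on $G$ only through $(g_l)_l$. So under $\nu_s$, given $v$ and $(g_l)_l$, the matrices $G_l(I-\hat y_l\hat y_l^\top)$ keep their Gaussian law. With $\chi=\langle f,\hat y_l\rangle$, this means
$$G_l^\top\bar{\mathbf 1}=\langle\bar{\mathbf 1},g_l\rangle\hat y_l+g',\qquad G_lf=\chi g_l+\sqrt{1-\chi^2}\,g'',$$
where conditionally $g'\sim\mathcal N(0,(I-\hat y_l\hat y_l^\top)/m)$ and $g''\sim\mathcal N(0,I_m/m)$. Condition (d) holds for $(l,f)$ as soon as
$$\big|\|g'\|^2-N/m\big|\le\zeta,\qquad\big|\|g''\|^2-1\big|\le\zeta,\qquad|\langle g_l,g''\rangle|\le\zeta\|g_l\|.$$
Hence (d) fails with conditional probability at most $C|\mathcal F|e^{-c\zeta^2m}$, and this factor multiplies (8). Summing over patterns,
$$\sum_s\nu_s(\mathcal E_s)\le e^{-m}+Ce^{C\alpha m-c\zeta^2m}. \tag{9}$$

**Step 5: typical weights force the variance equation.** Let $\mathcal T$ be the event that for all $l\in[L]$ and $f\in\mathcal F$,
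$$\|G_l\|\le\sqrt{L+1}+2,\qquad\big|\|G_l^\top\bar{\mathbf 1}\|^2-N/m\big|\le\zeta,\qquad\big|\|G_lf\|^2-1\big|\le\zeta .$$
This event involves neither $s$ nor $v$. By (F2) and (F3), $\mathbb P(\mathcal T^c)\le Ce^{\alpha m-c\zeta^2m}$.

Suppose that $G\in\mathcal T$, $v\in\mathcal V_s$, $(G,v)\notin\mathcal E_s$ and $\|B_sv\|\le\zeta$. We claim that
$$\big|\|G_ly_l\|^2-T_l(v)\big|\le C\sqrt\zeta\le\varepsilon/2\qquad\text{for all }l\in[L]. \tag{10}$$
Comparing $\mathcal T$ with (d) gives
$$\langle\bar{\mathbf 1},g_l\rangle^2\le2\zeta,\qquad\langle f,\hat y_l\rangle^2\,\big|\|g_l\|^2-1\big|\le C\zeta . \tag{11}$$

Fix $k\le K$ and put $p^\pm=\|u_{S_k^\pm}\|$. The coordinates of $u_k$ whose signs disagree with $s$ have $\ell_1$ norm at most $r\sqrt m\le\zeta\sqrt m$. So (b) and (c) give
$$\langle\bar{\mathbf 1},u_k\rangle=\frac{p^+-p^-}{\sqrt\pi}+O(\zeta),\qquad\langle\bar{\mathbf 1},z_k\rangle=\frac{a_+p^+-a_-p^-}{\sqrt\pi}+O(\zeta).$$
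The vector $u_k$ is within $\zeta$ of $\|y_k\|g_k$, and $\|y_k\|\le C$. The first bound in (11) therefore gives $p^+-p^-=O(\sqrt\zeta)$. Since $(p^+)^2+(p^-)^2=\|u_k\|^2$, we get $p^\pm=\|u_k\|/\sqrt2+O(\sqrt\zeta)$. It follows that
$$\|z_k\|^2=\kappa\|u_k\|^2+O(\sqrt\zeta),\qquad\langle\bar{\mathbf 1},z_k\rangle=\frac{a_+-a_-}{\sqrt{2\pi}}\|u_k\|+O(\sqrt\zeta). \tag{12}$$

The first identity in (12) gives $\|y_l\|^2=T_l(v)+O(\sqrt\zeta)$ for every $l\in[L]$. The second gives $|\langle\bar{\mathbf 1},z_k\rangle|\ge c\|z_k\|$, because $\|u_k\|\ge\theta/2$, $\zeta$ is small and $a_+\ne a_-$. This is the only use of $a_+\ne a_-$.

If $y_l=0$, then (10) already follows. Otherwise one of the at most $L+1$ blocks of $y_l$ has norm at least $\|y_l\|/\sqrt{L+1}$. That block is a multiple of some $z_k$ or of $x$, so $|\langle f,\hat y_l\rangle|\ge c$ for some $f\in\mathcal F$. The second bound in (11) now gives $\|g_l\|^2=1+O(\zeta)$, which proves (10).

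**Step 6: conclusion.** Suppose that $G\in\mathcal T\cap\mathcal D$, and that some $v_0$ satisfies the hypotheses of the lemma but violates its conclusion at an index $l$. Choose $s$ with $v_0\in O_s$, and let $\|v-v_0\|\le r$. Then $v\in\mathcal V_s$ and $\|B_sv\|\le\delta_1+Cr\le\zeta$.

The function $v\mapsto\|G_ly_l\|^2-T_l(v)$ is $C$-Lipschitz on $\{\|v\|\le2\}$, so its absolute value at $v$ exceeds $\varepsilon-Cr>\varepsilon/2$. By (10), $(G,v)\in\mathcal E_s$ for every $v$ in this ball. Then (4) gives
$$Y(G):=\sum_se^{\mathbb EX_s(\lambda)}\int w_s(v)\,1_{\mathcal E_s}(G,v)\,dv\ \ge\ \tfrac12e^{-\alpha m-m\delta_1^2/(2\eta^2)}\ \ge\ \tfrac12e^{-2\alpha m}.$$
On the other hand, $\mathbb EY=\sum_s\nu_s(\mathcal E_s)$. By Markov's inequality and (9), the lemma fails with probability at most
$$\mathbb P(\mathcal T^c)+\mathbb P(\mathcal D^c)+2e^{2\alpha m}\big(e^{-m}+Ce^{C\alpha m-c\zeta^2m}\big).$$
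Since $\alpha$ is small relative to $\zeta^2$, this is at most $e^{-\delta_1m}$. ∎

### B.2 Proof of Theorem 1

*Proof.* Assume $\varepsilon<1$ and, by homogeneity, $\|v\|=1$. By (F2), outside an event of probability $Ce^{-cm}$, the map $R_\phi$ is $C_1$-Lipschitz. Choose $C_1\ge1$ so that each function $\|u_l\|^2-T_l(v)$ is also $C_1$-Lipschitz on the unit ball. Put $\varepsilon'=\varepsilon/5$, $\theta_0=\frac12$ and
$$\theta_{j+1}=\min\Big\{\frac{\theta_j}2,\ \frac{\delta_1(\varepsilon',\theta_j)}{2C_1\sqrt L}\Big\},\qquad j=0,\dots,L .$$
Apply Lemma 3 with $(\varepsilon',\theta_j,J)$ for all $j\le L$ and all $J\subseteq[L]$. For sufficiently small $\delta\le\theta_{L+1}$, all these events hold with probability at least $1-e^{-\delta m}$.

Let $v$ be a unit $\delta$-equilibrium. One of the $L+1$ intervals $[\theta_{j+1},\theta_j)$ contains none of the $L$ numbers $\|u_l\|$. For this $j$, let $J=\{l:\|u_l\|\ge\theta_j\}$, and obtain $v'=(u',x)$ by setting the other groups to zero. Then $\|v-v'\|\le\sqrt L\,\theta_{j+1}$, so
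$$\|R_\phi(v')\|\le\delta+C_1\sqrt L\,\theta_{j+1}\le\delta_1(\varepsilon',\theta_j)\le\varepsilon'.$$
Lemma 3 gives $|\|h_l(v')\|^2-T_l(v')|\le\varepsilon'$ for all $l$. The residual bound gives $|\|u'_l\|^2-\|h_l(v')\|^2|\le3\varepsilon'$. Passing from $v'$ back to $v$ costs at most $C_1\sqrt L\,\theta_{j+1}\le\varepsilon'$. The three errors add up to $\varepsilon$. ∎

## C Proof of the existence threshold

*Proof of Theorem 2.* By Assumption 1, for each $\xi>0$ there is $b_\xi$ such that $|\psi(t)-\phi(t)|\le\xi|t|+b_\xi$ for all $t$. Hence
$$\|W\psi(u)-W\phi(u)\|\le\|W\|\big(\xi\|u\|+b_\xi\sqrt{Lm}\big). \tag{13}$$

*Part 1.* Let $a=a_+=a_-$. By Lemma 1, $I-aW$ is almost surely invertible. The equation is equivalent to
$$u=(I-aW)^{-1}\big(W\psi(u)-W\phi(u)+b\big).$$
By (13), the right side is $o(\|u\|)$ as $\|u\|\to\infty$. It is continuous, so it maps a large ball into itself, and Brouwer's theorem applies.

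For the other two parts we work on the event $\|W\|\le C$, which by (F2) fails with probability at most $Ce^{-cm}$. By the Perron–Frobenius theorem, there is a probability vector $p$ with positive entries such that $p^\top\Gamma=\gamma^2p^\top$. Then
$$\sum_lp_l\big(\|u_l\|^2-T_l(v)\big)=(1-\gamma^2)\sum_lp_l\|u_l\|^2-\Big(\sum_lp_l\beta_l^2\Big)\|x\|^2. \tag{14}$$

*Part 3.* If $\gamma>1$, the right side of (14) is at most $-c_0\|v\|^2$ for some $c_0>0$. Theorem 1 with $\varepsilon=c_0/2$ then excludes every nonzero $\delta$-equilibrium for $\phi$. That is, $\|R_\phi(v)\|\ge\delta\|v\|$ for all $v$. For general $\psi$, apply (13) with $\xi$ a small multiple of $\delta$.

*Part 2.* Apply Theorem 1 with $d=0$ to the weights $tW$, where $t\in[0,1]$. Their gain is $t\gamma$, so the right side of (14) is at least $c_0\|u\|^2$, with $c_0=(1-\gamma^2)\min_lp_l$. Thus for each $t$, with probability at least $1-e^{-\delta m}$,
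$$\|u-tW\phi(u)\|\ge\delta\|u\|\qquad\text{for all }u .$$
Here $\delta$ does not depend on $t$, since it depends on the scales only through $c_0$ and $M$. A union bound over a grid of mesh $c\delta$ gives the same inequality, with $\delta/2$, for all $t\in[0,1]$ at once. By (13), every solution of $u=t(W\psi(u)+b)$ then satisfies $\frac\delta4\|u\|\le\|b\|+C\sqrt m$. Now (F4) gives a fixed point for every $b$. ∎

## D Proof of the bound for a single ReLU layer

*Proof of Theorem 3.* By homogeneity we may assume $b=Ux\sim\mathcal N(0,I_m/m)$. The entries of $W$ have variance $\sigma^2/m$, with $\sigma=\sqrt2\gamma$. For $s\in\{+,-\}^m$, let $S=\{i:s_i=+\}$, let $D_s$ be the coordinate projection onto $S$, and let $O_s\subset\mathbb R^m$ be the orthant of $s$. Put $A_s=I-WD_s$, which is almost surely invertible by Lemma 1, and $u^s=A_s^{-1}b$.

**The mean.** Each $u^s$ has a density, so almost surely $Z=\sum_s1\{u^s\in O_s\}$. Let $Q$ be an orthogonal matrix that commutes with $D_s$. The map $(W,b)\mapsto(QWQ^\top,Qb)$ preserves the law of the weights and sends $u^s$ to $Qu^s$. In particular, the signs of $u^s$ are uniform and independent of its absolute values. Hence $\mathbb P(u^s\in O_s)=2^{-m}$ and $\mathbb EZ=1$.

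**Reduction.** It follows that $\nu(\cdot)=\sum_s\mathbb P(u^s\in O_s,\ (s,W,b)\in\cdot\,)$ is a probability measure. Under $\nu$, write $u=u^s$, $z=D_su$ and $\tau^2=1+\sigma^2\|z\|^2$. Let $\gamma>1$ and $\zeta=c_1(1-1/\gamma)$, with $c_1$ a small absolute constant. Define
$$\mathcal T=\big\{|\bar{\mathbf 1}^\top W\bar{\mathbf 1}|\le\sigma\zeta,\ \ |\langle\bar{\mathbf 1},b\rangle|\le\zeta\big\}.$$
Then
$$\mathbb P(Z\ge1)\le\mathbb P(\mathcal T^c)+\mathbb E[Z1_{\mathcal T}]\le4e^{-\zeta^2m/2}+\nu(\mathcal T).$$
It remains to show that $\nu(\mathcal T)\le Ce^{-c\zeta^2m}$.

**Under $\nu$, the state has negative mean.** The pattern $s$ is uniform under $\nu$. Given $s$, the vector $(|u_i|)_i$ has the same law as $(|u^s_i|)_i$ has under $\mathbb P$. Under $\mathbb P$, the vector $u^s_S=(I-W_{SS})^{-1}b_S$ has a uniform direction and depends only on the rows in $S$. Given it, the other coordinates of $u^s$ are i.i.d. $\mathcal N(0,\tau^2/m)$.

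By Hoeffding's inequality and (F3), outside $\nu$-probability $Ce^{-c\zeta^2m}$ we have $\big||S|/m-\frac12\big|\le\zeta$ and
$$\langle\bar{\mathbf 1},z\rangle=\Big(\frac1{\sqrt\pi}+O(\zeta)\Big)\|z\|,\qquad\langle\bar{\mathbf 1},u-z\rangle=-\Big(\frac1{\sqrt{2\pi}}+O(\zeta)\Big)\tau. \tag{15}$$
Since $\|z\|\le\tau/(\sqrt2\gamma)$, adding the two identities gives
$$\langle\bar{\mathbf 1},u\rangle\le-\Big(\frac{1-1/\gamma}{\sqrt{2\pi}}-C\zeta\Big)\tau. \tag{16}$$

**On $\mathcal T$, the mean is close to zero.** Change variables from $b$ to $u$ through $b=A_su$, and let $\varphi$ be the density of $b$. Under $\nu$, the triple $(s,u,W)$ has density
$$1\{u\in O_s\}\,|\det A_s|\,\varphi(u-Wz)$$
with respect to counting measure, Lebesgue measure and the law of $W$.

Fix $(s,u)$ with $z\ne0$ and $S\ne[m]$. Write $\bar{\mathbf 1}=\chi\,z/\|z\|+\sqrt{1-\chi^2}\,f$, where $f\perp z$ is a unit vector. Decompose
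$$W=W'+\frac{\sigma g}{\sqrt m}\,\bar{\mathbf 1}f^\top,\qquad g=\frac{\sqrt m}{\sigma}\,\bar{\mathbf 1}^\top Wf .$$
Under the law of $W$, the scalar $g$ is standard Gaussian and independent of $W'$. The vector $Wz$ does not involve $g$. The determinant of $A_s$ is affine in $g$, because $g$ multiplies a matrix of rank at most one.

So under $\nu$, given $(s,u,W')$, the law of $g$ is a standard Gaussian reweighted by $|k_0+k_1g|$ for some constants $k_0,k_1$. For a standard Gaussian $g$,
$$\mathbb E|k_0+k_1g|\ge\max\{|k_0|,\sqrt{2/\pi}\,|k_1|\}\ge c\,\big(\mathbb E(k_0+k_1g)^2\big)^{1/2}.$$
The Cauchy–Schwarz inequality then gives $|g|\le\zeta\sqrt m$ outside $\nu$-probability $Ce^{-\zeta^2m/4}$.

Suppose that (15), the bound on $g$ and the event $\mathcal T$ all hold. Then $\chi\ge\frac12$, and
$$\bar{\mathbf 1}^\top W\bar{\mathbf 1}=\chi\,\frac{\langle\bar{\mathbf 1},Wz\rangle}{\|z\|}+\sqrt{1-\chi^2}\,\frac{\sigma g}{\sqrt m}.$$
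This gives $|\langle\bar{\mathbf 1},Wz\rangle|\le4\zeta\sigma\|z\|\le4\zeta\tau$. Since $u=Wz+b$ and $\tau\ge1$, we get $|\langle\bar{\mathbf 1},u\rangle|\le5\zeta\tau$. For small $c_1$ this contradicts (16). Hence $\nu(\mathcal T)\le Ce^{-c\zeta^2m}$. ∎

## E Limitation and discussion

Our results assume independent centered Gaussian weights and a fixed number of groups. They do not cover orthogonal or convolutional weights, or normalization layers. The constants in Theorems 1 and 2 are not optimized, and we report no experiments on the widths at which the transition becomes visible. We do not determine the probability of existence at $\gamma=1$, and we make no claim about uniqueness or solver convergence for $\gamma<1$. For non-homogeneous activations, part 3 of Theorem 2 excludes equilibria only for large inputs. Some such restriction is necessary, since a GELU layer has the equilibrium $u=0$ at $x=0$, and it almost surely persists for small inputs by the implicit function theorem.
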